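# Minimizing Sums in Linear Time Without Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a set of $n$ non-negative functions on a set $X$. We wish to minimize their sum up to a factor of $1+\varepsilon$. The framework of Feldman and Langberg [STOC'11] gives a linear time approximation scheme (LTAS) when a small coreset for $F$ can be built. Otherwise it returns logarithmically many centers instead of one. We show that a Helly theorem can take the place of the coreset.

Our main tool is a reduction from sums to maxima: divide each function by an independent exponential variable, and minimize the largest ratio. We obtain the following results.

- **Quasiconvex functions.** Every sum of non-negative quasiconvex functions on $\mathbb R^d$ has an LTAS for fixed $d$. Nothing is assumed about smoothness, growth, sensitivity or VC-dimension. The algorithm solves $O(d^2(1+1/\varepsilon)^d)$ quasiconvex programs. No black-box reduction can use fewer than $\frac12(1+1/\varepsilon)^d$.
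- **Helly families.** Every semialgebraic family on a compact domain, whose sublevel sets are closed and have a finite Helly number, has an LTAS that takes time $n/\varepsilon^{O(1)}$.
- **All families of bounded dimension.** A number of min-max computations that is independent of $n$ always yields *two* centers of joint cost at most $1+\varepsilon$ times the optimum. One center suffices if the Helly number is finite. For $0/1$ losses this condition is also necessary.

Applications include robust regression, fitting a single neuron, linear programming with violations, and multi-view triangulation.

## 1 Introduction

Many problems in data analysis ask for a *center* $x\in X$ (a point, a shape, or a vector of parameters) that minimizes
$$\mathrm{cost}(x)=\sum_{f\in F}f(x).$$
Here each $f$ measures how badly $x$ fits one data element. Feldman and Langberg [FL11] proposed to treat all such problems together, through the combinatorial complexity of $F$. If the *sensitivities* $\sup_x f(x)/\mathrm{cost}(x)$ have a small sum, then a small weighted sample approximates the cost of every center. Solving the problem on this coreset gives an LTAS. For other families, their framework gives a bicriteria solution with $O(\log n)$ times too many centers.

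The second case is common. Take the $n$ halfplanes that bound a regular polygon, and let $f_i(x)$ be $1$ if $x$ lies outside the $i$th halfplane and $0$ otherwise. Each $f_i$ is the only non-zero function at some point, so a coreset must keep all of them.

Still, minimizing the *maximum* of such functions is linear programming, which takes linear time in fixed dimension. The same holds for the maximum of any quasiconvex functions, that is, functions with convex sublevel sets [ABE99, Epp05]. These algorithms rest on Helly's theorem and do not apply to sums. A sum of quasiconvex functions need not be quasiconvex, and may have $n^{\Omega(d)}$ local minima.

### 1.1 This work

We show that Helly's theorem is nevertheless enough to approximate the sum. Section 2 presents the results and compares them with earlier work. Section 3 describes the ideas and their sources. Section 4 gives the algorithms and the formal statements. Complete proofs are in the appendix.

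## 2 Concrete Contributions

All the algorithms are randomized and succeed with constant probability. Running times are expected times on a real RAM that can draw exponential variables.

### 2.1 Sums of quasiconvex functions

For arbitrary quasiconvex functions on $\mathbb R^d$ we compute a $(1+\varepsilon)$-approximation in time
$$d^{O(1)}(1+1/\varepsilon)^d\,(n\,\mathrm t+\mathbf{Small}\cdot\log n).$$
Here $\mathrm t$ is the time to evaluate a function, and $\mathbf{Small}$ is the time to solve a quasiconvex program on $O(d^2)$ functions. These are the same primitives that are used for the maximum. To our knowledge, no LTAS was known for this class.

The bound holds for every $\varepsilon>0$, so it is also useful when $d$ is large. A factor of $2$ needs $O(d^22^d)$ programs, and a factor of $1+d/\ln n$ needs $O(d^2n)$. Ratios of the latter kind were known for counting errors in classification and in linear equations [KL93, BK02].

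**Linear programming with violations.** Here we minimize the number of violated linear constraints. The exact algorithm of [Mat95] takes time $nk^{O(d)}$ if the optimum is $k$. Aronov and Har-Peled [AH08] give a $(1+\varepsilon)$-approximation in time $n(\varepsilon^{-1}\log n)^{O(d)}$. Our time is $O(n/\varepsilon^d)$ for fixed $d$ and $\varepsilon\le1$, also for weighted constraints. Since $\varepsilon<1/n$ solves the unweighted problem exactly, an exponent $\Omega(d)$ is necessary under the Exponential Time Hypothesis [GKR09].

**Robust regression.** Let $f_i(x)=\varphi_i(|\langle a_i,x\rangle-b_i|)$ on a box $X$, for any non-decreasing left-continuous losses $\varphi_i\ge 0$. For Tukey's loss, Clarkson, Wang and Woodruff [CWW19] reduce the input to $\mathrm{poly}(d\log n/\varepsilon)$ rows, under assumptions on its magnitude. They then solve it in time $2^{\mathrm{poly}(d\log n)}$. We need one min-max computation and $O(d^2(1+1/\varepsilon)^d)$ convex quadratic programs, whatever the losses are.

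**A single neuron.** The function $(\psi(\langle a_i,x\rangle)-b_i)^2$ is quasiconvex for every continuous monotone $\psi$. For ReLU, exact training is W[1]-hard in $d$ [FHN22], and [DWX20] gives a ratio of $n/k$ in time $n^{O(k)}$ on arbitrary data. We obtain a $(1+\varepsilon)$-approximation that is fixed-parameter tractable in $d$ and $\varepsilon$.

**Triangulation.** The reprojection error of a camera is quasiconvex in the position of the observed point. This is the reason for minimizing the largest error in [KH08]. We approximate the sum of squared errors over $n$ views in time $O(n/\varepsilon^3)$.

### 2.2 Beyond convexity

**Helly families.** For functions of constant description complexity, any Helly theorem for the sublevel sets gives an LTAS. The sets may be disconnected. One example is $k$-clustering with losses whose sublevel sets are axis-parallel boxes, for $k=2$ in any fixed dimension or $k=3$ in the plane. The Helly theorems for these cases are in [DG82].

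On the way, we solve the min-max problem of every such family exactly in linear time. Amenta's method for turning Helly theorems into algorithms [Ame94] needs a suitable auxiliary objective function. Ours does not.

**Two centers.** For every family of bounded dimension we obtain a $(1+\varepsilon,2)$-bicriteria approximation, where [FL11] obtains $(1+\varepsilon,\log n)$. The primitive is stronger than theirs: we solve min-max problems on all of $F$, while they solve problems on small samples.

## 3 Novelties in proof techniques

**One-sided comparison with one center.** A coreset has to be correct for all centers, and the polygon shows that this is too much to ask. We fix one good center $x$ and give each function a random exponential threshold. With a probability that depends only on $\mathrm{cost}(x)$, the center $x$ meets all the thresholds. On this event, the slacks are again independent exponentials. The problem thus becomes one whose optimum is zero, where a Helly theorem applies.

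Exponential variables convert sums to extrema in [Coh97, WZ13], and random radii convert sums to depths in [AHKS14]. Subsampling until no noisy example remains appears in [KL93]. The closest earlier reductions [DKM20, ABB+23] repeatedly sample a witness against the current solution. Their cost is exponential in the number of *updates*, which is not bounded independently of $n$ even for half-lines. Ours is exponential in the number of constraints that determine the *final* solution.

**An exact law for the excess.** We show that the excess cost of our solution over $x$ is dominated by a Gamma variable with $d$ degrees of freedom. This gives the optimal base $1+1/\varepsilon$. It is an analogue, for unbounded real-valued losses, of the theorem of Campi and Garatti on random convex programs [CG08]. We also use a form of the sampling lemma [GW01], and the notion of stability from [BHMZ20].

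**Combining solutions.** An arbitrary min-max solver may return a poor center, but two independent runs are rarely poor on the same function. We adapt this argument from [AHLZ24]. A Helly theorem then merges several runs into one center, as is done for Boolean concepts in [KLMY19, BHMZ20]. We use the same merging step in place of the basis argument in Clarkson's algorithm [Cla95], and this gives linear time.

## 4 Framework overview

### 4.1 Covering and min-max problems

Let $F$ be a multiset of $n$ functions from $X$ to $[0,\infty)$, and let $\mathrm{opt}=\inf_x\mathrm{cost}(x)$. The *excess* of $y$ over $x$ is
$$\mathrm{ex}(y,x)=\sum_{f\in F}\big(f(y)-f(x)\big)_+,$$
where $a_+=\max\{a,0\}$. Thus $\mathrm{cost}(y)\le \mathrm{cost}(x)+\mathrm{ex}(y,x)$.

A center $x$ *covers* a vector $r\in[0,\infty)^F$ if $f(x)\le r_f$ for every $f\in F$. The *covering problem* is to find such a center or report that none exists. The *min-max problem* with weights $u\in[0,\infty)^F$ is to find a center that covers $\rho u$ for the smallest $\rho\ge0$. We assume that this minimum is attained, for every subset of $F$, whenever some $\rho$ is feasible. This holds if $X$ is compact and the sublevel sets are closed, or if the functions take finitely many values.

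A *solver* answers these problems, using only its input and fresh random bits. We make the usual measurability assumptions. We write $\mathrm{Exp}(\lambda)$ for the exponential distribution of rate $\lambda$. We write $\Gamma_j$ for a sum of $j$ independent $\mathrm{Exp}(1)$ variables, so $\Gamma_0=0$.

> **Algorithm** PERTURB$(F)$
> 1. For each $f\in F$, draw $u_f\sim\mathrm{Exp}(1)$ independently.
> 2. Return the solver's answer to the min-max problem with weights $u$.

The following lemma is immediate from the definitions and the lack of memory of exponential variables.

**Lemma 4.1.** *Let $x\in X$, and let $r$ have independent $\mathrm{Exp}(\lambda)$ entries. Then $x$ covers $r$ with probability $e^{-\lambda\,\mathrm{cost}(x)}$. Given this event, the variables $r_f-f(x)$ are independent $\mathrm{Exp}(\lambda)$, and every min-max solution for the weights $\lambda r$ covers $r$.*

A deterministic solver is *$h$-stable*, for an integer $h\ge1$, if the following holds. For every positive $u$ there is a set $B\subseteq F$, $|B|\le h$, such that the solver returns the same center for all weights $u'\ge u$ that agree with $u$ on $B$.

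**Theorem 4.2.** *Let $y$ be the output of PERTURB with an $h$-stable solver. Let $x\in X$ have positive cost, and let $0<\varepsilon\le1$. Then:*

1. *$\mathrm{cost}(y)\le(1+400h)\,\mathrm{cost}(x)$ with probability at least $0.9$.*
2. *$\mathrm{cost}(y)\le(1+\varepsilon)\,\mathrm{cost}(x)$ with probability at least $\frac12(\varepsilon/2e)^h$.*

### 4.2 Quasiconvex functions

We call $F$ *quasiconvex* if $X\subseteq\mathbb R^d$ is closed and convex, and so is every sublevel set $\{x\in X: f(x)\le t\}$. In this case the solver returns the solution of minimum Euclidean norm.

**Theorem 4.3.** *Let $F$ be quasiconvex, and let $r$ have independent $\mathrm{Exp}(\lambda)$ entries. Let $y$ be the minimum-norm center that covers $r$, if there is one. For every $x\in X$ and $a\ge0$,*
$$\Pr[\,y\text{ exists and }\mathrm{ex}(y,x)\le a\,]\ \ge\ e^{-\lambda\,\mathrm{cost}(x)}\,\Pr[\Gamma_d\le\lambda a].$$

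> **Algorithm** MIN-SUM$(F,\varepsilon)$, with $c=2500$
> 1. $y_0\leftarrow$ PERTURB$(F)$. If $\mathrm{cost}(y_0)=0$, return $y_0$.
> 2. $\sigma\leftarrow\mathrm{cost}(y_0)/(cd^2)$ and $Y\leftarrow\{y_0\}$.
> 3. Repeat $\lceil 20cd^2(1+1/\varepsilon)^d\rceil$ times: draw $\lambda\sim\mathrm{Exp}(\sigma)$, and then independent $r_f\sim\mathrm{Exp}(\lambda)$. If $r$ can be covered, add its minimum-norm cover to $Y$.
> 4. Return the center of smallest cost in $Y$.

**Theorem 4.4 (LTAS for quasiconvex functions).** *Let $F$ be quasiconvex and $\varepsilon>0$. With probability at least $3/4$, MIN-SUM returns a center of cost at most $(1+\varepsilon)\,\mathrm{opt}$. Its expected running time is*
$$d^{O(1)}(1+1/\varepsilon)^d\,(n\,\mathrm t+\mathbf{Small}\cdot\log n),$$
*where:*

- *$\mathrm t$ bounds the time to evaluate one function at one center;*
- *$\mathbf{Small}$ bounds the time to solve a covering or min-max problem on $O(d^2)$ functions.*

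Theorem 4.3 also shows that, however many local minima the sum has, the good ones lie in a bounded number of basins.

**Corollary 4.5.** *Let $F$ be quasiconvex and $\tau,\varepsilon>0$. At most $e\sqrt d\,(1+1/\varepsilon)^d$ connected components of $\{\mathrm{cost}\le(1+\varepsilon)\tau\}$ contain a center of cost at most $\tau$.*

### 4.3 Families of bounded dimension

A pair $(f,t)$ with $t\ge0$ is a *constraint*, and $x$ *violates* it if $f(x)>t$. Let $R_x$ be the set of constraints that $x$ violates. The *dimension* of a family of functions is the VC-dimension of the ranges $R_x$, $x\in X$. This is the pseudo-dimension. Unlike the ranges in [FL11], it gives each function its own threshold.

The *Helly number* of a family is the smallest $h\ge1$ with the following property. Every finite collection of its sublevel sets with empty intersection contains at most $h$ sets with empty intersection.

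**Theorem 4.6.** *Let $F$ have dimension at most $D$, where $D\ge1$, and let $0<\varepsilon\le1$. Let $y_1,y_2,\dots$ be independent outputs of PERTURB with any solver.*

1. *With probability at least $e^{-O(D/\varepsilon)}$, we have $\sum_f\min\{f(y_1),f(y_2)\}\le(1+\varepsilon)\,\mathrm{opt}$.*
2. *Suppose that the Helly number is at most $h$, and let $s_f$ be the second largest of $f(y_1),\dots,f(y_{h+1})$. Then $s$ can be covered. Every center that covers $s$ has cost $O(h^3D)\,\mathrm{opt}$ with probability at least $0.9$, and cost at most $(1+\varepsilon)\,\mathrm{opt}$ with probability at least $e^{-O(h^3D/\varepsilon)}$.*

A *semialgebraic family* is a class $\mathcal F=\{f_p\}$ of non-negative functions on a compact set $X\subseteq\mathbb R^d$, indexed by real vectors $p$. We require that $\{(p,x,t):f_p(x)\le t\}$ is semialgebraic and that all sublevel sets are closed. The input is a list of $n$ indices. As usual, semialgebraic problems of constant size take unit time.

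**Theorem 4.7 (LTAS for Helly families).** *Fix a semialgebraic family $\mathcal F$ with a finite Helly number. Given $n$ of its functions and $0<\varepsilon\le1/2$, a center of cost at most $(1+\varepsilon)\,\mathrm{opt}$ can be computed with probability at least $3/4$, in expected time $n/\varepsilon^{O(1)}$. Whether $\mathrm{opt}=0$ is decided without error in expected time $O(n)$.*

### 4.4 Lower bounds

A *black-box* algorithm knows the functions only by name. It may call the solver on covering and min-max problems. It may evaluate every function at every returned center for free, but learns nothing else about that center. It must output a returned center.

For $C\subseteq X$, let $f_C(x)$ be $0$ if $x\in C$ and $1$ otherwise.

**Theorem 4.8.**

1. *Suppose that a black-box algorithm makes at most $q$ calls, and finds a $(1+\varepsilon)$-approximation with probability $1/2$ for every quasiconvex $F$ on $\mathbb R^d$. Then $q\ge\frac12(1+1/\varepsilon)^d$.*

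*In the next two parts, the input is taken from any class $\{f_C:C\in\mathcal C\}$ with infinite Helly number.*

2. *For all constants $\alpha$ and $q$, no black-box algorithm with $q$ calls finds an $\alpha$-approximation with probability $1/2$ for every input and solver.*
3. *Suppose that an algorithm reads its input through yes/no tests, each involving $O(1)$ functions, and decides without error whether $\mathrm{opt}=0$. For infinitely many $n$, it needs $\Omega(n\sqrt{\log n})$ tests in expectation.*

**Remarks.** Part 1 shows that MIN-SUM makes the optimal number of calls, up to a factor of $O(d^2)$. Part 2 and Theorem 4.6 characterize the classes of $0/1$ losses of bounded dimension for which a constant number of calls suffices. Part 3 is a converse to the last sentence of Theorem 4.7 only. We do not prove a superlinear time bound for algorithms that may err.

## References

- [ABB+23] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. FOCS, 2023.
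- [ABE99] N. Amenta, M. Bern, D. Eppstein. Optimal point placement for mesh smoothing. J. Algorithms, 1999.
- [AH08] B. Aronov, S. Har-Peled. On approximating the depth and related problems. SIAM J. Comput., 2008.
- [AHKS14] P. Agarwal, S. Har-Peled, H. Kaplan, M. Sharir. Union of random Minkowski sums and network vulnerability analysis. Discrete Comput. Geom., 2014.
- [AHLZ24] I. Aden-Ali, M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.
- [Ame94] N. Amenta. Helly-type theorems and generalized linear programming. Discrete Comput. Geom., 1994.
- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.
- [BHMZ20] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- [BK02] P. Berman, M. Karpinski. Approximating minimum unsatisfiability of linear equations. SODA, 2002.
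- [BPR06] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- [CG08] M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. SIAM J. Optim., 2008.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.
- [Coh97] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci., 1997.
- [CWW19] K. Clarkson, R. Wang, D. Woodruff. Dimensionality reduction for Tukey regression. ICML, 2019.
- [DG82] L. Danzer, B. Grünbaum. Intersection properties of boxes in $\mathbb R^d$. Combinatorica, 1982.
- [DKM20] I. Diakonikolas, D. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. NeurIPS, 2020.
- [DWX20] S. Dey, G. Wang, Y. Xie. Approximation algorithms for training one-node ReLU neural networks. IEEE Trans. Signal Process., 2020.
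- [Epp05] D. Eppstein. Quasiconvex programming. In *Combinatorial and Computational Geometry*, MSRI, 2005.
- [FHN22] V. Froese, C. Hertrich, R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. J. Artif. Intell. Res., 2022.
- [FL11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC, 2011. arXiv:1106.1379.
- [Fra82] P. Frankl. An extremal problem for two families of sets. European J. Combin., 1982.
- [GKR09] P. Giannopoulos, C. Knauer, G. Rote. The parameterized complexity of some geometric problems in unbounded dimension. IWPEC, 2009.
- [GW01] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. Discrete Comput. Geom., 2001.
- [KH08] F. Kahl, R. Hartley. Multiple-view geometry under the $L_\infty$-norm. IEEE Trans. PAMI, 2008.
- [KL93] M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.
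- [KLMY19] D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
- [Mat95] J. Matoušek. On geometric optimization with few violated constraints. Discrete Comput. Geom., 1995.
- [WZ13] D. Woodruff, Q. Zhang. Subspace embeddings and $\ell_p$-regression using exponential random variables. COLT, 2013.

# Appendix

## 5 Road map

- Section 6 treats stable solvers and proves Theorem 4.2.
- Section 7 treats quasiconvex functions and proves Theorems 4.3 and 4.4 and Corollary 4.5.
- Section 8 treats arbitrary solvers and proves Theorem 4.6.
- Section 9 builds a linear time solver from a Helly theorem and proves Theorem 4.7.
- Section 10 proves the lower bounds.

If $\mathrm{opt}=0$, then the min-max value is $0$ for all positive weights, and PERTURB returns a center of cost $0$. In the approximation guarantees we may therefore assume that $\mathrm{opt}>0$.

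## 6 From stable solvers to sums

**Proof of Theorem 4.2.** Fix $\lambda>0$, and let $y(r)$ be the solver's answer for the weights $\lambda r$. If $x$ covers $r$, then so does $y(r)$. For $\theta>0$, let $V_\theta=\mathrm{ex}(y(r),x)$, where the variables $r_f-f(x)$ are independent $\mathrm{Exp}(\theta)$.

Draw such a vector $r$, and an independent vector $r'$ of the same kind with rate $\mu$. Let $s$ be their entrywise minimum. Then $s$ is a vector of the same kind with rate $\theta+\mu$. Given $s$, the events $r_f=s_f$ are independent, each with probability $\theta/(\theta+\mu)$. Since $r\ge s$, stability gives
$$\Pr[\,y(r)=y(s)\mid s\,]\ge\Big(\frac{\theta}{\theta+\mu}\Big)^h.\tag{1}$$

If $y(r)=y(s)$, then $y(r)$ covers $r'$. Given $r$, the latter event has probability exactly $e^{-\mu V_\theta}$. Hence
$$\mathbf E\,e^{-\mu V_\theta}\ge(1+\mu/\theta)^{-h}\ge1-h\mu/\theta .$$
That is, $\mathbf E[(1-e^{-\mu V_\theta})/\mu]\le h/\theta$. Letting $\mu\downarrow0$, monotone convergence yields
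$$\mathbf E\,V_\theta\le h/\theta.\tag{2}$$

Now let $u$ be the weights drawn by PERTURB. By Lemma 4.1, $x$ covers $u/\lambda$ with probability $e^{-\lambda\,\mathrm{cost}(x)}$. Given this event, $\mathrm{ex}(y,x)$ is distributed as $V_\lambda$.

For part 1, take $\lambda=1/(20\,\mathrm{cost}(x))$. The event has probability at least $0.95$. By (2) and Markov's inequality, $V_\lambda\le400h\,\mathrm{cost}(x)$ with probability at least $0.95$.

For part 2, take $\lambda=h/\mathrm{cost}(x)$ and $a=\varepsilon\,\mathrm{cost}(x)$. By (2), $\Pr[V_{2h/a}\le a]\ge1/2$. Applying (1) with $\theta=\lambda$ and $\theta+\mu=2h/a$ gives $\Pr[V_\lambda\le a]\ge\frac12(\varepsilon/2)^h$. The event has probability $e^{-h}$. ∎

## 7 Quasiconvex functions

Let $F$ be quasiconvex, and let $r$ be a vector that can be covered. For $B\subseteq F$, let $y_B$ be the minimum-norm point of $\{z\in X:f(z)\le r_f\text{ for all }f\in B\}$. This point is unique, and depends only on the restriction $r_B$.

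**Lemma 7.1.** *There is a set $B$ with $|B|\le d$ and $y_B=y_F$. Moreover, the minimum-norm solver is $(2d+1)$-stable.*

**Proof.** The convex sets $\{f\le r_f\}$ and $U=\{z\in X:\|z\|<\|y_F\|\}$ have no common point. By Helly's theorem, some $d+1$ or fewer of them have none. One of these is $U$, since $y_F$ lies in all the others. The rest form $B$.

Now let $y$ and $\rho$ be the solution and the value for positive weights $u$. If $\rho>0$, then for each $\rho'<\rho$ some $d+1$ or fewer of the sets $\{f\le\rho'u_f\}$ have no common point. There are finitely many choices, so one set $B_1$ of functions works for $\rho'$ arbitrarily close to $\rho$. If $\rho=0$, let $B_1=\emptyset$. Let $B_2$ be the set from the first claim, for $r=\rho u$.

Suppose that $u'\ge u$ agrees with $u$ on $B_1\cup B_2$. Then $y$ covers $\rho u'$. The set $B_1$ rules out a smaller value, and $B_2$ rules out a smaller norm. ∎

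**Lemma 7.2.** *Let $G$ be a quasiconvex family whose functions have a common zero. Let $r$ have independent $\mathrm{Exp}(\lambda)$ entries, let $y=y_G$, and let $V=\sum_{g\in G}g(y)$. Then $\Pr[V\le a]\ge\Pr[\Gamma_d\le\lambda a]$ for all $a\ge0$.*

**Proof.** The common zero covers every $r$, so $y$ always exists.

*Continuous functions.* Suppose first that all $g\in G$ are continuous. Let $T=\{g:g(y)=r_g\}$ be the set of tight functions.

We claim that $y=y_T$. Otherwise $\|y_T\|<\|y\|$, and a short move from $y$ towards $y_T$ reduces the norm. This move preserves the constraints in $T$ by convexity, and the others by continuity, which is a contradiction.

For fixed $B$ and $g\notin B$, the variable $r_g$ is independent of $y_B$. So almost surely $g(y_B)\ne r_g$ for all such pairs. By Lemma 7.1, it follows that $|T|\le d$ almost surely.

By the claim, $T=B$ if and only if
$$g(y_B)=r_g\ \text{ for all } g\in B,\qquad\text{and}\qquad g(y_B)<r_g\ \text{ for all } g\notin B.$$
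Let $Z_B$ be the set of vectors $r_B$ that satisfy the first condition, and put $v(r_B)=\sum_{g\in G}g(y_B)$. For $r_B\in Z_B$, the density of $r_B$ times the probability of the second condition is
$$\lambda^{|B|}\prod_{g\in B}e^{-\lambda r_g}\prod_{g\notin B}e^{-\lambda g(y_B)}=\lambda^{|B|}e^{-\lambda v(r_B)}.$$

Let $\nu_j$ be the sum, over all $B$ of size $j$, of the image under $v$ of Lebesgue measure on $Z_B$. For $j=0$ this is a unit point mass. The measures $\nu_j$ do not depend on $\lambda$, and
$$\Pr[\,|T|=j,\ V\in dv\,]=\lambda^je^{-\lambda v}\,\nu_j(dv).$$
Put $L_j(\lambda)=\int e^{-\lambda v}\,\nu_j(dv)$. The probabilities sum to one, so
$$\sum_{j=0}^d\lambda^jL_j(\lambda)=1\qquad\text{for every }\lambda>0.\tag{3}$$

Let $W$ be the sum of $V$ and $d-|T|$ new independent $\mathrm{Exp}(\lambda)$ variables. For $\theta\ge0$, using (3) at $\lambda+\theta$,
$$\mathbf E\,e^{-\theta W}=\sum_{j=0}^d\lambda^jL_j(\lambda+\theta)\Big(\frac{\lambda}{\lambda+\theta}\Big)^{d-j}=\Big(\frac{\lambda}{\lambda+\theta}\Big)^d\sum_{j=0}^d(\lambda+\theta)^jL_j(\lambda+\theta)=\Big(\frac{\lambda}{\lambda+\theta}\Big)^d .$$
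Hence $W$ is distributed as $\Gamma_d/\lambda$. Since $V\le W$, the lemma holds in this case.

*General functions.* Each $g$ is lower semicontinuous, since its sublevel sets are closed. For $m\ge1$ and $x\in X$, define
$$g_m(x)=\inf_{z\in X}\max\{g(z),\,m\|x-z\|\}.$$
Then $0\le g_m\le g$, and $g_m$ is $m$-Lipschitz. It is also quasiconvex. Indeed, $\{g_m<t\}$ is the intersection of $X$ with the Minkowski sum of $\{g<t\}$ and an open ball of radius $t/m$. Moreover,
$$x_m\to x\quad\Longrightarrow\quad\liminf_m g_m(x_m)\ge g(x).\tag{4}$$
To see this, suppose that $g_m(x_m)\to\ell<\infty$ along a subsequence. Then there are $z_m\in X$ with $g(z_m)\le\ell+o(1)$ and $\|z_m-x_m\|=O(1/m)$. So $z_m\to x$, and $g(x)\le\ell$.

Fix $r$, and define $y_m$ and $V_m$ for the functions $g_m$. Since $g_m\le g$, we have $\|y_m\|\le\|y\|$. By (4), every limit point of the sequence $y_m$ covers $r$ with respect to $G$. Its norm is at most $\|y\|$, so it equals $y$. Thus $y_m\to y$, and (4) gives $\liminf V_m\ge V$. By Fatou's lemma and the continuous case,
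$$\Pr[V>a]\le\liminf_m\Pr[V_m>a]\le\Pr[\Gamma_d>\lambda a].\qquad∎$$

**Proof of Theorem 4.3.** Condition on the event that $x$ covers $r$. The functions $g_f=(f-f(x))_+$ form a quasiconvex family with the common zero $x$. A center $z$ covers $r$ if and only if $g_f(z)\le r_f-f(x)$ for all $f$. Also, $\sum_fg_f(y)=\mathrm{ex}(y,x)$. The theorem now follows from Lemmas 4.1 and 7.2. ∎

**Proof of Theorem 4.4.** Apply Theorem 4.2(1) with $h=2d+1$ to a center of cost at most $2\,\mathrm{opt}$. With probability at least $0.9$ we get $\mathrm{cost}(y_0)\le cd\,\mathrm{opt}$, and so
$$\frac{\mathrm{opt}}{cd^2}\le\sigma\le\frac{\mathrm{opt}}{d}.$$
Assume that this holds.

Let $x$ have cost $C<(1+\varepsilon)\,\mathrm{opt}$, and put $a=(1+\varepsilon)\,\mathrm{opt}-C$. By Theorem 4.3, one iteration of Line 3 finds a center of cost at most $(1+\varepsilon)\,\mathrm{opt}$ with probability at least
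$$\int_0^\infty\sigma e^{-(\sigma+C)\lambda}\Pr[\Gamma_d\le\lambda a]\,d\lambda=\frac{\sigma}{\sigma+C}\,\mathbf E\,e^{-(\sigma+C)\Gamma_d/a}=\frac{\sigma}{\sigma+C}\Big(\frac{a}{a+C+\sigma}\Big)^d.$$
Letting $C\to\mathrm{opt}$, this probability is at least
$$\frac1{2cd^2}\Big(\frac{\varepsilon}{1+\varepsilon+1/d}\Big)^d\ \ge\ \frac{1}{2e\,cd^2}\,(1+1/\varepsilon)^{-d}.$$
Hence all the iterations fail with probability at most $e^{-10/e}<0.05$.

For the running time we use Clarkson's algorithm [Cla95, GW01]. It solves an LP-type problem with $n$ constraints and combinatorial dimension $\delta$ by an expected $\delta^{O(1)}n$ violation tests and $\delta^{O(1)}\log n$ subproblems of size $O(\delta^2)$. Our min-max and covering problems are quasiconvex programs, and so are LP-type with $\delta\le2d+1$; see [ABE99] and the proof of Lemma 7.1. A violation test is one function evaluation. Computing the cost of a center takes $n$ evaluations. ∎

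**Proof of Corollary 4.5.** Let $\lambda=d/((1+\varepsilon)\tau)$, and let $x$ have cost at most $\tau$. Recall that $\Pr[\Gamma_d\le v]\ge e^{-v}v^d/d!$. By Theorem 4.3, $y$ exists and $\mathrm{ex}(y,x)\le\varepsilon\tau$ with probability at least
$$\frac{e^{-d}d^d}{d!}\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^d\ge\frac{(1+1/\varepsilon)^{-d}}{e\sqrt d}.$$
In this case, every point of the segment $xy$ costs at most $\sum_f\max\{f(x),f(y)\}\le(1+\varepsilon)\tau$. So $y$ lies in the component of $x$. For centers $x$ in different components, these events are disjoint. ∎

## 8 From two centers to one

We use the $\varepsilon$-net theorem in its integrated form.

**Theorem 8.1** ([BEHW89]). *Draw $N\ge0$ independent points from a probability measure on a range space of VC-dimension at most $D$, where $D\ge1$. Consider the supremum of the measures of the ranges that contain none of the points. Its expectation is at most $\phi(N)/(N+1)$, where $\phi(N)=c_1D\log(2+N/D)$ and $c_1$ is an absolute constant.*

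Let $\Omega=F\times[0,\infty)$ be the set of constraints, and let $\mu$ be $\lambda$ times Lebesgue measure on each of its $n$ rays. Let $\Pi$ be a Poisson process on $\Omega$ with intensity $\mu$.

**Lemma 8.2.** *Let $F$ have dimension at most $D$, and fix $x\in X$. Let $y$ be a random center, defined jointly with $\Pi$, that violates no constraint of $\Pi\setminus R_x$. Let $y'$ be an independent copy of $y$. Then, for an absolute constant $c_0$,*
$$\mathbf E\sum_{f\in F}\big(\min\{f(y),f(y')\}-f(x)\big)_+\le c_0D/\lambda.$$

**Proof.** For $\omega\in\Omega\setminus R_x$, let $p(\omega)=\Pr[\omega\in R_y]$. The sum in the lemma equals $\mu\big((R_y\cap R_{y'})\setminus R_x\big)/\lambda$. Its expectation is therefore $\lambda^{-1}\int p^2\,d\mu$.

Let $U\subseteq\Omega\setminus R_x$ have measure $M$, where $0<M<\infty$. The number $N$ of points of $\Pi$ in $U$ is Poisson with mean $M$. Given $N$, these points are independent and uniform in $U$, and $R_y$ contains none of them. By Theorem 8.1,
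$$\int_Up\,d\mu=\mathbf E\,\mu(R_y\cap U)\le\mathbf E\,\frac{M\phi(N)}{N+1}=\sum_{j\ge0}\Pr[N=j+1]\,\phi(j)\le\mathbf E\,\phi(N)\le\phi(M).$$
The last two steps hold because $\phi$ is increasing and concave.

For $i\ge1$, let $U_i=\{\omega:2^{-i}<p(\omega)\le2^{1-i}\}$. Every subset of $U_i$ of finite measure $M$ satisfies $2^{-i}M\le c_1D\log(2+M/D)$. Hence $\mu(U_i)=O(Di2^i)$, and
$$\int p^2\,d\mu\le\sum_{i\ge1}4^{1-i}\mu(U_i)=O(D).\qquad∎$$

**Proof of Theorem 4.6.** Fix $x$ with $\mathrm{cost}(x)\le(1+\varepsilon/2)\,\mathrm{opt}$. Call a run of PERTURB *good* if $x$ covers $u/\lambda$. By Lemma 4.1, in a good run $u/\lambda$ is distributed as the vector of lowest points of $\Pi\setminus R_x$ on the $n$ rays. The output covers this vector. So Lemma 8.2 applies to any two runs, conditioned on both being good.

For part 1, take $\lambda=4c_0D/(\varepsilon\,\mathrm{opt})$. Both runs are good with probability $e^{-2\lambda\,\mathrm{cost}(x)}=e^{-O(D/\varepsilon)}$. Given this, the sum in Lemma 8.2 is at most $\varepsilon\,\mathrm{opt}/2$ with probability at least $1/2$.

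For part 2, note that each set $\{f\le s_f\}$ misses at most one of $y_1,\dots,y_{h+1}$. So every $h$ of these sets share a point, and hence all of them do. Since $s_f=\max_{i<j}\min\{f(y_i),f(y_j)\}$, every $z$ that covers $s$ satisfies
$$\mathrm{ex}(z,x)\le\sum_{i<j}\sum_{f\in F}\big(\min\{f(y_i),f(y_j)\}-f(x)\big)_+.\tag{5}$$
All $h+1$ runs are good with probability $e^{-(h+1)\lambda\,\mathrm{cost}(x)}$. Given this, the right side of (5) has expectation at most $\binom{h+1}2c_0D/\lambda$. The two claims follow from Markov's inequality, with
$$\lambda=\frac{1}{20(h+1)\,\mathrm{cost}(x)}\qquad\text{and}\qquad\lambda=\binom{h+1}2\frac{4c_0D}{\varepsilon\,\mathrm{opt}},$$
respectively. ∎

## 9 From Helly theorems to linear time

Fix a semialgebraic family $\mathcal F$ with Helly number $h$. All constants in this section depend on $\mathcal F$. We use three standard facts [BPR06].

- A semialgebraic range space has finite VC-dimension. In particular, $\mathcal F$ has dimension at most some constant $D$.
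- A non-empty set given by a first-order formula of constant size is semialgebraic, and a point in it can be found in constant time.
- Given $m$ semialgebraic sets of constant complexity, in time $m^{O(1)}$ one can find a point in every cell of their arrangement, and minimize a coordinate over their intersection.

**Lemma 9.1.** *Given $y_1,\dots,y_{h+1}\in X$, one can compute in constant time a center $z=\mathrm{COMBINE}(y_1,\dots,y_{h+1})$ such that, for every $f\in\mathcal F$, the value $f(z)$ is at most the second largest of $f(y_1),\dots,f(y_{h+1})$.*

**Proof.** Each $f\in\mathcal F$ restricts $z$ to a closed sublevel set. As in the proof of Theorem 4.6, every finite collection of these sets has a common point. Since $X$ is compact, they all have one. The requirement on $z$ is a first-order formula of constant size. ∎

**Lemma 9.2.** *The min-max problem for $m$ functions of $\mathcal F$ with positive weights can be solved without error in expected time $O(m)$.*

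**Proof.** Suppose that some algorithm solves it in expected time $O(m^a)$. We build one that takes time $O(m+m^{2a/3})$. Starting from the polynomial algorithm above, a constant number of such steps gives linear time. We may assume that $m$ is larger than a suitable constant.

For $j=1,\dots,h+1$, do the following.

1. Draw a uniform sample $S$ of $\lceil m^{2/3}\rceil$ input functions.
2. Solve the problem for $S\cup V_1\cup\dots\cup V_{j-1}$ with the given algorithm. Let $y_j$ be the solution and $\rho_j$ its value.
3. Let $V_j$ be the set of input functions with $f(y_j)>\rho_ju_f$. If $|V_j|>m^{2/3}$, repeat this round.

Finally, return $z=\mathrm{COMBINE}(y_1,\dots,y_{h+1})$.

The set $V_j$ is a semialgebraic range that misses $S$. By Theorem 8.1, its expected size is $O(m^{1/3}\log m)$. So each round is executed $O(1)$ times in expectation. The subproblems have size $O(m^{2/3})$, which gives the time bound.

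Let $\rho$ be the optimal value, so that $\rho_j\le\rho$ for all $j$. By construction, the sets $V_j$ are disjoint. Hence each input function satisfies $f(y_j)\le\rho u_f$ for all but at most one $j$. By Lemma 9.1, $z$ covers $\rho u$. ∎

A positive vector $r$ can be covered if and only if its min-max value is at most $1$. So covering also takes linear time.

If a set of constraints is infeasible, then we can find at most $h$ of them that are infeasible, again in linear time. Split the constraints into $h+1$ nearly equal parts. By the Helly property, some part can be deleted without making the rest feasible. Find such a part, delete it, and repeat while more than $h$ constraints remain. The sizes decrease geometrically.

Lemma 9.2 and Theorem 4.6 already give an LTAS that takes time $2^{O(1/\varepsilon)}n$. To get a polynomial dependence on $1/\varepsilon$, we let the good center violate a few of the random constraints, and search for these constraints.

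**Lemma 9.3.** *Let $\Pi$ be the Poisson process of Section 8, and let $k\ge2$ be an integer. In expected time $k^{O(1)}n$ one can compute a list of $k^{O(1)}$ centers with the following property. For every $x$ that violates at most $k$ constraints of $\Pi$, some center in the list violates no constraint of $\Pi\setminus R_x$.*

**Proof.** For $V\subseteq\Pi$ with $|V|\le k$, satisfying $\Pi\setminus V$ is a covering problem. Its thresholds are the lowest remaining points on the $n$ rays. So it suffices to generate the lowest $k+1$ points on each ray. Almost surely they are all positive.

We maintain a finite set $K\subseteq\Pi$, which is initially empty. In each round, we list all sets $V=K\cap R_z$, $z\in X$, of size at most $k$. For each such $V$ we solve the covering problem $\Pi\setminus V$.

- If all these problems are feasible, we return their solutions.
- Otherwise, we choose one set $V$ whose problem is infeasible. We find an infeasible set $A\subseteq\Pi\setminus V$ with $|A|\le h$, add it to $K$, and start a new round.

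In the last round, $V=K\cap R_x$ is listed. Its solution satisfies $\Pi\setminus V\supseteq\Pi\setminus R_x$, as required.

Let $A_i$ and $V_i$ be the sets chosen in round $i$. Then $A_i\cap V_i=\emptyset$. For $i<j$ we have $A_i\cap V_j\ne\emptyset$, since $A_i\subseteq K$ in round $j$ and every center violates a constraint of $A_i$. The skew Bollobás theorem [Fra82] states that such a sequence, with $|A_i|\le h$ and $|V_i|\le k$, has length at most $\binom{k+h}h$. So the number of rounds, the size of $K$, and the number of sets listed in a round are all $k^{O(1)}$. ∎

**Proof of Theorem 4.7.** One min-max computation decides whether $\mathrm{opt}=0$. Suppose that $\mathrm{opt}>0$. Apply COMBINE to $h+1$ runs of PERTURB, and let $\tau$ be the cost of the result. By Theorem 4.6(2), with probability at least $0.9$ we have $\mathrm{opt}\le\tau\le C\,\mathrm{opt}$ for a known constant $C$. Assume this, and put
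$$\lambda=\binom{h+1}2\frac{40c_0CD}{\varepsilon\tau},\qquad k=\lceil40(h+1)\lambda\tau\rceil=O(1/\varepsilon).$$

Apply Lemma 9.3 to $h+1$ independent processes $\Pi_1,\dots,\Pi_{h+1}$. Apply COMBINE to every tuple that takes one center from each list, and return the cheapest result. This takes expected time $k^{O(1)}n$.

Fix $x$ with $\mathrm{cost}(x)\le(1+\varepsilon/2)\,\mathrm{opt}$. The expected number of constraints of $\Pi_j$ that $x$ violates is $\lambda\,\mathrm{cost}(x)\le2\lambda\tau$. So with probability at least $0.95$, it violates at most $k$ constraints in each process.

If $x$ violates at most $k$ constraints of $\Pi_j$, let $y_j$ be the center that Lemma 9.3 provides. Otherwise, let $y_j=x$. These centers are independent and identically distributed, and they satisfy the hypothesis of Lemma 8.2. By (5), the center $z=\mathrm{COMBINE}(y_1,\dots,y_{h+1})$ satisfies
$$\mathbf E\,\mathrm{ex}(z,x)\le\frac{\varepsilon\tau}{40C}\le\frac{\varepsilon\,\mathrm{opt}}{40}.$$
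Hence $\mathrm{ex}(z,x)\le\varepsilon\,\mathrm{opt}/2$ with probability at least $0.95$. Altogether, with probability at least $0.8$, the algorithm examines $z$ and $\mathrm{cost}(z)\le(1+\varepsilon)\,\mathrm{opt}$. ∎

## 10 Lower bounds

### 10.1 The number of calls

**Proof of Theorem 4.8(1).** Fix $\delta$ with $\varepsilon/(1+\varepsilon)<\delta<1$. Put each $i\in[n]$ in a hidden set $A$ independently with probability $\delta$. Let $z,a_1,\dots,a_n\in\mathbb R^d$ be independent Gaussian vectors. Let $b_i=\langle a_i,z\rangle$ for $i\in A$, and let the other $b_i$ be independent Gaussians. The input consists of the functions $f_{H_i}$, where $H_i=\{x:\langle a_i,x\rangle=b_i\}$.

Let $S\subseteq[n]$ have size at most $d$, and suppose that $S$ is not a $d$-element subset of $A$. Almost surely, the hyperplanes of $S$ intersect and their minimum-norm common point $y_S$ differs from $z$. Indeed, either $z$ is not on all of them, or $|S|<d$ and $z$ is not in the span of their normals. For $j\notin S$, the randomness of $a_j$ or of $b_j$ then gives $y_S\notin H_j$ almost surely.

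In each call, order the functions by non-decreasing weight or threshold, and break ties by name. Call it *lucky* if the first $d$ functions all belong to $A$. The solver either reports infeasibility or returns $y_S$ for a prefix $S$ of this order. Its choice depends only on the query and on which prefixes have a common point.

In an unlucky call, a prefix has a common point exactly when its size is at most $d$. The returned center vanishes exactly on the functions of $S$. So what the algorithm learns from the call depends only on its query.

Fix the random bits of the algorithm. Up to the first lucky call, its queries form a fixed sequence. Hence some call is lucky with probability at most $q\delta^d$.

If no call is lucky, the output costs at least $n-d$, while $\mathrm{opt}\le n-|A|$. Since $(1+\varepsilon)(1-\delta)<1$, we have $n-d>(1+\varepsilon)(n-|A|)$ with probability $1-o(1)$ as $n\to\infty$. Thus $q\delta^d\ge1/2$. Now let $\delta\downarrow\varepsilon/(1+\varepsilon)$. ∎

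### 10.2 Families without a Helly theorem

Suppose that the Helly number is infinite. Then for arbitrarily large $m$ there is a minimal collection $C_1,\dots,C_m\in\mathcal C$ with empty intersection. For each $i$, choose a center $x_i$ that lies in every $C_j$ except $C_i$. Write $f_i=f_{C_i}$.

**Proof of Theorem 4.8(2).** Fix an integer $M>\alpha$. The input has one copy of $f_1$ and $M$ copies of every other $f_i$. The $n$ copies are given names in a uniformly random order. We call the copies of $f_i$ a *class*.

Given a query, the solver scans the functions by non-increasing weight or threshold, breaking ties by name. It stops when some class $i$ is complete, and returns $x_i$. In a covering call, it reports infeasibility instead if $x_i$ is not a cover. This solver is correct, since every center is non-zero on a whole class.

We have $\mathrm{opt}=\mathrm{cost}(x_1)=1$, and $\mathrm{cost}(x_i)=M$ for $i\ne1$. So the algorithm succeeds only if some call returns $x_1$.

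Let the *window* of a call be the first $\ell=\lfloor n/(10q)\rfloor$ names in its scan. A fixed window contains no complete class with probability $e^{-\Omega(n)}$. To see this, reveal the names of $\lfloor\ell/(2M)\rfloor$ classes, one after the other. Each falls inside the window with conditional probability at least $(\ell/2n)^M$.

Fix the random bits of the algorithm. From a call that does not return $x_1$, it learns either a set of $M$ names or that the problem is infeasible. So up to the first call that returns $x_1$, its windows belong to a fixed collection of size $n^{O(Mq)}$. With probability $1-o(1)$, each window in this collection contains a complete class.

In that case, each answer is determined by the classes of the names in the window. Moreover, $x_1$ is returned only if the window contains the name of $f_1$. An adaptive search that inspects at most $q\ell\le n/10$ names finds this name with probability at most $1/10$. The success probability is therefore at most $1/10+o(1)$. ∎

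**Proof of Theorem 4.8(3).** Let $n=m$, and suppose that each test involves at most $b$ input positions. Every ordering of $f_1,\dots,f_n$ has $\mathrm{opt}=1$. Every list of these functions that omits one of them has $\mathrm{opt}=0$.

On such lists, an error-free algorithm is a distribution over correct decision trees. So it suffices to bound the average depth of one correct tree over the $n!$ orderings. Suppose that this average is at most $t/2$, where we may assume that $n\le t\le n\log n$. Then at least $n!/2$ orderings reach leaves of depth at most $t$. There are at most $2^t$ such leaves.

Fix such a leaf, and join two positions by an edge if some test on its path involves both. This graph has average degree at most $b^2t/n$. By Turán's theorem, it has an independent set $I$ of size $s=\lceil n^2/(2b^2t)\rceil$.

Suppose that two orderings $\pi$ and $\pi'$ reach the leaf, agree outside $I$, and differ at some $i\in I$. In $\pi$, replace the function at position $i$ by the one that $\pi'$ has there. Each test on the path involves at most one position of $I$, so it sees the same functions as in $\pi$ or as in $\pi'$. The new list therefore reaches the same leaf. But it omits a function, which is a contradiction.

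Hence an ordering that reaches the leaf is determined by its entries outside $I$, and at most $n!/s!$ orderings do so. It follows that $2^{t+1}\ge s!$. Since $s=\Omega(n/\log n)$, we obtain
$$t=\Omega(s\log n)=\Omega\big(n^2\log n/t\big).$$
That is, $t=\Omega(n\sqrt{\log n})$. ∎
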